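\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\1}{{\bf 1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Convergence of the peeling algorithm]{A short proof of the convergence of the
peeling wavelet denoising algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the concentration theorem of Lacaux, Muller, Ranta and Tindel
for the peeling algorithm. The random map which drives the algorithm is monotone, so it suffices
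to control it at logarithmically many deterministic points, where Hoeffding's inequality applies.
No empirical process theory is needed. For $N$ generalized Gaussian coefficients with any shape
parameter $u$, a deviation of size $N^{-\al}$ has probability at most
$A\exp(-\ga N^{1-2\al})$, and this power of $N$ is optimal. The estimate improves the original
one for $u<4$, recovers it for $u=4$, and corrects it for $u>4$.
\end{abstract}

\maketitle

\section{Introduction}

Wavelet denoising keeps the large coefficients of a signal and discards the others, so that its
quality depends on the choice of a threshold. The \emph{peeling} algorithm, which comes from
biomedical signal processing \cite{CW,HP}, makes this choice iteratively: the coefficients below
the current threshold are treated as noise, and their energy determines the next threshold.

\smallskip

The procedure was written as a fixed point iteration in \cite{RHLW,RHLW2}. Denote the wavelet
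coefficients by $z(1),\dots,z(N)$, put $Y(q)=z(q)^2$, and fix a constant $F>0$. The squared
thresholds are then given by
\begin{equation}\label{eq:algo}
U_0=+\infty,\qquad U_{k+1}=g_N(U_k),\qquad
g_N(x)=\frac{F^2}{N}\sum_{q=1}^N Y(q)\,\1_{\{Y(q)<x\}}.
\end{equation}
Related recursions are studied in \cite{AFS} for denoising and in \cite{JN} for outlier
detection. Lacaux, Muller, Ranta and Tindel \cite{LMRT} analyzed \eqref{eq:algo} in the
following model, which is in force throughout.

\begin{hypothesis}\label{hyp}
The $z(q)$ are independent, with density $c_0e^{-|\beta x|^u}$ on $\mathbb R$, where
$u,\beta>0$ and $c_0$ is the normalizing constant. Their variance is denoted by $\si^2$.
\end{hypothesis}

When $F$ exceeds a critical value $F_c$, the largest fixed point $x^*$ of the averaged map
$g=\E\,g_N$ is positive and attracting. The main result of \cite{LMRT}, Theorem 3.3 there,
asserts that for $\al<1/2$ and $\eta>0$ there are $A,\ga>0$ such that, for all $N\ge1$,
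\begin{equation}\label{eq:old}
\PP\left(|U_n-x^*|\ge N^{-\al}\right)\le A\,e^{-\ga N^{(1/2-\al)u/2}}.
\end{equation}
Here the number of steps is
\begin{equation}\label{eq:n}
n=\lfloor C\al\ln N\rfloor+1,\quad\mbox{with}\quad
C=\frac{-1}{\ln M}+\eta,\quad M=g'(x^*).
\end{equation}
We take $\al>0$, so that $n$ grows with $N$; see Remark \ref{rmk:alpha} for the other values.

\smallskip

The obstacle in proving \eqref{eq:old} is that $g_N$ is evaluated at points $U_k$ which depend
on the sample. In \cite{LMRT} it is overcome by bounding $\sup_x|g_N(x)-g(x)|$, by means of VC
classes and an exponential moment inequality for empirical processes
\cite[Theorem 2.14.5]{VW}. The errors are then propagated through an expansion of $U_n$, an exit
time decomposition, and Jensen's inequality for a convex modification of $\exp(x^{u/2})$. All of
these steps can be dispensed with, and our results are as follows.

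\smallskip

\noindent\textbf{(1)} For every $u>0$, and with the same number of steps \eqref{eq:n}, we bound
the probability in \eqref{eq:old} by $A\exp(-\ga N^{1-2\al})$, uniformly for $F$ in compact
subsets of $(F_c,\infty)$ (Theorem \ref{thm:main}). Since $(1/2-\al)u/2=(1-2\al)u/4$, this
contains \eqref{eq:old} for $u\le4$. The proof evaluates $g_N$ only at points fixed in advance,
and its probabilistic tools are the inequalities of Markov and Hoeffding.

\smallskip

\noindent\textbf{(2)} The statement printed in \cite{LMRT} goes further in two respects, and it
is false in both (Proposition \ref{prop:sharp}). It allows $u>4$, whereas the power $1-2\al$ can
never be improved. It also lets $F$ range over an interval $[0,F_0]$, whereas $n$ is defined only
for $F>F_c$ and the constants cannot be uniform as $F\downarrow F_c$.

\smallskip

Several ingredients are borrowed. Comparison with sub- and supersolutions is a classical way of
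handling monotone iterations, and the monotonicity of the thresholds already underlies
\cite{RHLW}. The description of $g$ in Section \ref{sec:det} is essentially that of \cite{LMRT};
we prove it to keep the note self-contained. The closest argument known to us is due to Wu and
Zhou \cite[Section 2.2]{WZ}. They enclose the one-dimensional EM iteration between orbits of
$x\mapsto f(x)\pm wx$, where $f$ is the population map, and our upper barrier has this form.
Their $w$ is a random Wasserstein distance, which controls the error at all $x$ simultaneously.
Here the slope is deterministic, and the monotonicity of the \emph{empirical} map makes a uniform
estimate unnecessary.

\smallskip

The journal version \cite{LMRT2} of \cite{LMRT} adopts a different model, with additive Gaussian
noise. Our comparisons and corrections refer to \cite{LMRT} only, and have not been checked
against the full journal text.

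\smallskip

Section \ref{sec:det} collects the properties of $g$ that we need. Section \ref{sec:proba}
contains the comparison principle, the proof of the theorem, and finally the lower bounds, on
which that proof does not depend.

\section{Critical constant and deterministic dynamics}\label{sec:det}

Let $Y$ have the law of $Y(1)$. Then $g=F^2G$, where
$$
G(x)=\E\left[Y\1_{\{Y<x\}}\right]=c_0\int_0^x\sqrt w\,e^{-(\beta\sqrt w)^u}\,dw .
$$
In particular $g$ increases to $g_\infty=F^2\si^2$. Differentiating $\ln G'$ shows that $G''$ is
positive on $(0,x_0)$ and negative on $(x_0,\infty)$, with $x_0=\beta^{-2}u^{-2/u}$.

\smallskip

The function $\psi(x)=xG'(x)-G(x)$ has derivative $xG''(x)$. It thus increases from $0$ on
$(0,x_0)$, then decreases to $-\si^2$, and has a single positive zero $x_c>x_0$. Since
$(G(x)/x)'=\psi(x)/x^2$, the ratio $G(x)/x$ increases on $(0,x_c]$ and decreases strictly to $0$
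on $[x_c,\infty)$. The positive fixed points of $g$ are the solutions of $G(x)/x=F^{-2}$. They
exist if and only if $F\ge F_c$, where
$$
F_c=\left(x_c/G(x_c)\right)^{1/2}.
$$
For $F=F_c$ we have $g(x)\le x$ for all $x$. For $F>F_c$ the largest fixed point $x^*$ is the
only one in $(x_c,\infty)$; it is continuous in $F$, and tends to $x_c$ as $F\downarrow F_c$.

\begin{lemma}\label{lem:g}
For $F>F_c$, set $M=g'(x^*)$ and $\ka=(g(x_c)-x_c)/(x^*-x_c)$. These are continuous functions of
$F$, with $0<M<1$ and $\ka>0$, and $M\to1$ as $F\downarrow F_c$. Moreover,
\begin{align}
g(x)-x^*&\le M(x-x^*) &&\mbox{for } x\ge x^*,\label{eq:tangent}\\
g(x)-x&\ge \ka\,(x^*-x) &&\mbox{for } x_c\le x\le x^*.\label{eq:chord}
\end{align}
\end{lemma}

\begin{proof}
The first assertions follow from $M=F^2G'(x^*)=1+\psi(x^*)/G(x^*)$ and
$g(x_c)=(F/F_c)^2x_c$. Being concave on $[x_c,\infty)$, the function $g$ lies there below its
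tangent at $x^*$, and above its chord over $[x_c,x^*]$. This gives \eqref{eq:tangent} and
\eqref{eq:chord}.
\end{proof}

\section{Probabilistic analysis by monotonicity}\label{sec:proba}

\subsection{Comparison with deterministic barriers}

For every realization of the sample, $g_N$ is non-decreasing on $[0,\infty]$. As $U_1\le U_0$,
the sequence $(U_k)$ is therefore non-increasing, and it can be located from a few values of
$g_N$.

\begin{lemma}\label{lem:comp}
Let $a,b_1,\dots,b_n$ be positive numbers.
\begin{itemize}
\item[(i)] If $g_N(a)\ge a$, then $U_k\ge a$ for all $k\ge0$.
\item[(ii)] If $U_1\le b_1$ and $g_N(b_k)\le b_{k+1}$ for $1\le k<n$, then $U_k\le b_n$ for all
$k\ge n$.
\end{itemize}
\end{lemma}

\begin{proof}
We argue by induction. In (i), $U_k\ge a$ implies $U_{k+1}\ge g_N(a)\ge a$. In (ii), for $k<n$,
$U_k\le b_k$ implies $U_{k+1}\le g_N(b_k)\le b_{k+1}$. Hence $U_n\le b_n$, and the later terms
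are no larger.
\end{proof}

Hoeffding's inequality \cite[Theorem 2]{Ho} states that the average $S$ of $N$ independent
variables with values in $[0,L]$ satisfies $\PP(\pm(S-\E S)\ge t)\le e^{-2Nt^2/L^2}$, for $t>0$
and either choice of sign. For a deterministic $x\in(0,\infty)$ it applies to $g_N(x)$ with
$L=F^2x$, and yields
\begin{equation}\label{eq:hoeffding}
\PP\big(\pm(g_N(x)-g(x))\ge\ep x\big)\le e^{-2N\ep^2/F^4},\qquad \ep>0 .
\end{equation}
The right hand side depends neither on $x$ nor on the tail of $Y$.

\subsection{Supercritical case: the convergence theorem}

We now choose barriers which leave a margin $\ep x$ at each point $x$ where $g_N$ is evaluated.

\begin{theorem}\label{thm:main}
Assume Hypothesis \ref{hyp}, with any $u>0$. Let $0<\al<1/2$ and $\eta>0$, let $I$ be a compact
subset of $(F_c,\infty)$, and define $n$ by \eqref{eq:n}. There exist $A,\ga\in(0,\infty)$ such
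that, for all $N\ge1$ and all $F\in I$,
$$
\PP\Big(\sup_{k\ge n}|U_k-x^*|\ge N^{-\al}\Big)\le A\,e^{-\ga N^{1-2\al}}.
$$
\end{theorem}

\begin{remark}
The estimate covers all the iterates from the $n$th on, and hence also the final threshold. The
power of $N$ is the same for heavy tailed coefficients as for Gaussian ones.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $B=2g_\infty+F^2$ and $m=\lceil 2/(u\al)\rceil$. By Lemma \ref{lem:g} and compactness, we can
fix $c\in(0,1/2]$ such that $cx^*/\ka\le1/2$ and $cB/(1-M)\le1/2$ for all $F\in I$. Set
$$
\ep=cN^{-\al},\qquad a=x^*-\frac{\ep x^*}{\ka},\qquad
b_1=F^2N^{2/u},\qquad b_{k+1}=g(b_k)+\ep b_k .
$$
None of these numbers is random. Since $A$ may be enlarged, it suffices to treat $N\ge N_0$, for
some $N_0$ independent of $F\in I$. We may thus assume that $a\ge x_c$, $b_1\ge x^*$ and $n>m$.

\smallskip

\noindent{\it Step 1: Position of the barriers.} We claim that, for large $N$,
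\begin{equation}\label{eq:close}
x^*-N^{-\al}<a\quad\mbox{and}\quad b_n<x^*+N^{-\al}.
\end{equation}
The first inequality holds by the choice of $c$. For the second, note that $b_k\ge x^*$ for all
$k$, because $g$ is increasing. Iterating $b_{k+1}\le g_\infty+\ep b_k$, and using $\ep\le1/2$
and $\ep^m\le N^{-2/u}$, we get
$$
b_{k+1}\le 2g_\infty+\ep^kb_1\le B\qquad\mbox{for }k\ge m .
$$
For $k>m$, inequality \eqref{eq:tangent} then gives $b_{k+1}-x^*\le M(b_k-x^*)+\ep B$, whence
$$
b_n-x^*\le BM^{n-m-1}+\frac{\ep B}{1-M}.
$$
The last term is at most $N^{-\al}/2$. The preceding one is $o(N^{-\al})$ uniformly on $I$, since
$M^n\le N^{-\al-\eta\al\ln(1/M)}$ by \eqref{eq:n}. This proves \eqref{eq:close}.

\smallskip

\noindent{\it Step 2: Probability that a barrier fails.} By \eqref{eq:chord} we have
$g(a)-a\ge\ep x^*\ge\ep a$. Thus \eqref{eq:hoeffding} shows that each of the $n$ events
$$
\{g_N(a)<a\},\qquad \{g_N(b_k)>b_{k+1}\}\quad(1\le k<n)
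$$
has probability at most $e^{-2N\ep^2/F^4}$. Next, $U_1\le F^2\max_qY(q)$, and
$\E\,e^{|\beta z(1)|^u/2}=2^{1/u}$ by a change of scale. Markov's inequality gives
$$
\PP(U_1>b_1)\le N\,\PP(|z(1)|^u>N)\le 2^{1/u}Ne^{-\beta^uN/2}.
$$

\smallskip

\noindent{\it Step 3: Conclusion.} If none of these $n+1$ events occurs, Lemma \ref{lem:comp}
places $U_k$ in $[a,b_n]$ for all $k\ge n$. By \eqref{eq:close},
$$
\PP\Big(\sup_{k\ge n}|U_k-x^*|\ge N^{-\al}\Big)
\le n\,e^{-2c^2N^{1-2\al}/F^4}+2^{1/u}Ne^{-\beta^uN/2}.
$$
As $n=O(\ln N)$ uniformly on $I$, the theorem follows with $\ga=c^2/(\max I)^4$.
\end{proof}

\subsection{Optimality of the statement}

It remains to justify the two corrections announced in the introduction. We use two more
classical facts on the average $S_N$ of $N$ i.i.d.\ centered variables, bounded by $L$ in
absolute value and of variance $v$. The first is Bernstein's inequality \cite[Chapter 2]{BLM}:
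\begin{equation}\label{eq:bernstein}
\PP(S_N\ge t)\le\exp\Big(-\frac{Nt^2}{2v+2Lt/3}\Big),\qquad t>0.
\end{equation}
The second is the moderate deviation theorem \cite[Theorem 3.7.1]{DZ}: for a fixed law with
$v>0$, and $0<\al<1/2$,
\begin{equation}\label{eq:mdp}
\lim_{N\to\infty}N^{2\al-1}\ln\PP(S_N\ge N^{-\al})=-\frac1{2v}.
\end{equation}

\begin{proposition}\label{prop:sharp}
Let $u>0$, $0<\al<1/2$ and $\eta>0$. For $F>F_c$, write
$p_N(F)=\PP(|U_n-x^*|\ge N^{-\al})$, with $n$ given by \eqref{eq:n}.
\begin{itemize}
\item[(i)] For each $F>F_c$ there is $K<\infty$ such that $p_N(F)\ge e^{-KN^{1-2\al}}$ for all
large $N$. In particular, \eqref{eq:old} is false for $u>4$.
\item[(ii)] We have $\liminf_{N\to\infty}\liminf_{F\downarrow F_c}p_N(F)>0$. In particular, no
bound tending to $0$ holds uniformly on an interval $(F_c,F_0]$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $a=x^*+N^{-\al}$. If $g_N(x^*)\ge a$, then $g_N(a)\ge a$, and so $U_n\ge a$ by Lemma
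\ref{lem:comp}. Therefore
$$
p_N(F)\ge\PP\left(g_N(x^*)-g(x^*)\ge N^{-\al}\right).
$$
It remains to apply \eqref{eq:mdp} to the bounded, centered, non-constant variables
$F^2Y(q)\1_{\{Y(q)<x^*\}}-x^*$.

\smallskip

(ii) Let $\bar g_N$ and $\bar g$ be the maps corresponding to $F=F_c$, and put
$D=\bar g_N-\bar g$ and $h=N^{-1/2}$. For large $N$, consider
$$
W=\{x;\ |x-x_c|\le2N^{-\al}\},\qquad T=\{t\in h\mathbb Z;\ |t-x_c|\le3N^{-\al}\},
$$
and the event
$$
\Omega_N=\{D(x_c)\le-3h\}\cap\{D(t)-D(x_c)\le h\mbox{ for all }t\in T\}.
$$
By the central limit theorem, $\PP(D(x_c)\le-3h)$ has a limit $p>0$. For $t\in T$, the difference
$D(t)-D(x_c)$ is an average of i.i.d.\ centered, uniformly bounded variables. Their variance is
$O(N^{-\al})$, because the density of $Y$ is bounded near $x_c$. By \eqref{eq:bernstein}, this
difference exceeds $h$ with probability at most $e^{-c'N^\al}$, where $c'>0$ is independent of
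$t$ and $N$. Since $T$ has $O(N^{1/2})$ elements, $\PP(\Omega_N)\to p$.

Given $x\in W$, choose $t\in T$ with $x\le t<x+h$. On $\Omega_N$ we have
$$
\bar g_N(x)\le\bar g_N(t)\le\bar g(t)-2h\le t-2h<x-h .
$$
Now fix $N$. For all $F$ in a deterministic right neighborhood of $F_c$, the map
$g_N=(F/F_c)^2\bar g_N$ thus has no fixed point in $W$ when $\Omega_N$ occurs. Shrinking this
neighborhood, we also have $|x^*-x_c|\le N^{-\al}$ and, since $M\to1$, $n\ge N+1$.

The sets $\{q\le N;\ Y(q)<U_k\}$ are nested, so the $k$th equals the $(k+1)$th for some $k\le N$,
and then $U_{k+1}=U_{k+2}$. Hence $U_n$ is a fixed point of $g_N$. On $\Omega_N$ it lies outside
$W$, which forces $|U_n-x^*|\ge N^{-\al}$. We conclude that
$\liminf_{F\downarrow F_c}p_N(F)\ge\PP(\Omega_N)$.
\end{proof}

\begin{remark}\label{rmk:alpha}
The condition $\al>0$ is implicit in \cite{LMRT}. For $\al<0$, the index \eqref{eq:n} is
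eventually negative. For $\al=0$ it equals $1$, and \eqref{eq:old} concerns the ordinary average
$U_1$, of mean $g_\infty$. By the central limit theorem, the bound then fails whenever
$g_\infty-x^*\ge1$. This occurs for standard Gaussian coefficients and $F$ close to $F_c$, since
in that case
$$
g_\infty-x^*=\int_{x^*}^\infty g'(w)\,dw\ge M\int_{x^*}^\infty e^{-(w-x^*)/2}\,dw=2M .
$$
If $g_\infty-x^*<1$ and $u\le4$, the bound for $\al=0$ holds for standard reasons. For
$2\le u\le4$, the variable $Y$ has an exponential moment, and Chernoff's bound gives a decay
$e^{-\ga N}$. For $u<2$, Markov's inequality shows as in Step 2 that $U_1=g_N(\sqrt N)$ outside an
event of probability at most $2^{1/u}N\exp(-\beta^uN^{u/4}/2)$. Moreover $g(\sqrt N)\to g_\infty$,
and by \eqref{eq:bernstein} a fixed deviation of $g_N(\sqrt N)$ from its mean has probability
$O(e^{-\ga\sqrt N})$.
\end{remark}

\begin{thebibliography}{99}

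\bibitem{AFS} A. Azzalini, M. Farge, K. Schneider:
Nonlinear wavelet thresholding: a recursive method to determine the optimal denoising threshold.
{\it Appl. Comput. Harmon. Anal.} {\bf 18}, 177--185 (2005).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart:
{\it Concentration inequalities.} Oxford University Press (2013).

\bibitem{CW} R. Coifman, M. Wickerhauser:
Adapted waveform de-noising for medical signals and images.
{\it IEEE Engineering in Medicine and Biology Magazine} {\bf 14}, no. 5, 578--586 (1995).

\bibitem{DZ} A. Dembo, O. Zeitouni:
{\it Large deviations techniques and applications.} Second edition, Springer (1998).

\bibitem{HP} L. Hadjileontiadis, S. Panas:
Separation of discontinuous adventitious sounds from vesicular sounds using a wavelet based
filter. {\it IEEE Trans. Biomed. Eng.} {\bf 44}, no. 12, 1269--1281 (1997).

\bibitem{Ho} W. Hoeffding:
Probability inequalities for sums of bounded random variables.
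{\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30 (1963).

\bibitem{JN} S. Johansen, B. Nielsen:
Outlier detection in regression using an iterated one-step approximation to the Huber-skip
estimator. {\it Econometrics} {\bf 1}, 53--70 (2013).

\bibitem{LMRT} C. Lacaux, A. Muller, R. Ranta, S. Tindel:
Convergence and performances of the peeling wavelet denoising algorithm.
Preprint arXiv:0911.4097 (2009).

\bibitem{LMRT2} C. Lacaux, A. Muller-Gueudin, R. Ranta, S. Tindel:
Convergence and performance of the peeling wavelet denoising algorithm.
{\it Metrika} {\bf 77}, 509--537 (2014).

\bibitem{RHLW} R. Ranta, C. Heinrich, V. Louis-Dorr, D. Wolf:
Interpretation and improvement of an iterative wavelet-based denoising method.
{\it IEEE Signal Processing Letters} {\bf 10}, no. 8, 239--241 (2003).

\bibitem{RHLW2} R. Ranta, C. Heinrich, V. Louis-Dorr, D. Wolf:
Iterative wavelet-based denoising methods and robust outlier detection.
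{\it IEEE Signal Processing Letters} {\bf 12}, no. 8, 557--560 (2005).

\bibitem{VW} A. van der Vaart, J. Wellner:
{\it Weak convergence and empirical processes.} Springer (1996).

\bibitem{WZ} Y. Wu, H. Zhou:
Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in
$O(\sqrt n)$ iterations. Preprint arXiv:1908.10935 (2019).

\end{thebibliography}
\end{document}
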